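\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\bf Transport Trajectories without Oracle Metacells:\\ A Sharp, Dimension-Free Threshold for Sequencing Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport models of development concern the true states of cells, but sequencing supplies only a finite number of reads from each cell. We determine how well the noise-free semi-relaxed entropic plan, growth rates and cell-type transition matrix can be recovered from $N$ cells with $d$ reads each. The regularization parameters are fixed, and the reads of a cell are conditionally i.i.d.\ vectors in the unit ball whose mean is its state. We assume neither finitely many states nor known metacell labels. We find the exact minimax exponent and an explicit critical depth $s_*\log N$, and neither depends on the dimension or the number of genes. Above this depth, metacells fitted to unbiased moment estimates reproduce the answer of an oracle that sees every true state, up to $o_P(N^{-1/2})$. In each fixed dimension they have the oracle's Gaussian limit and admit a consistent bootstrap. Below this depth, no method attains the root-$N$ rate uniformly. In contrast, already in dimension one, single-cell transport and all centroid methods with contiguous clusters need at least $N^{1/4-o(1)}$ reads per cell to estimate the plan density uniformly at that rate.
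\end{abstract}

\section{Introduction}

Single-cell RNA sequencing records a developing population as a series of independent snapshots. Optimal transport (OT) links the snapshots, and its unbalanced variants also assign a growth rate to each cellular state \citep{schiebinger,klein}. The states themselves are never observed. Each cell contributes a random sample of its transcripts \citep{sarkar}, so a plan computed from the measured profiles estimates the wrong object, even with infinitely many cells.

\citet{zhu} address this with TIMO, which merges cells into metacells \citep{baran} and solves a semi-relaxed entropic OT problem between their centroids. They prove a root-$N$ rate, a central limit theorem and bootstrap consistency. Their analysis assumes finitely many states and an oracle that reveals which cells share a state, and they leave open a joint theory of metacell construction and transport. The oracle does essential work, since it lets each centroid average the noise of order $N$ cells. Without it, one must first ask whether root-$N$ inference on the noise-free trajectory is possible at all.

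We answer this question when the state is a bounded linear embedding of a cell's gene frequencies and the regularization parameters are fixed. The answer depends on an explicit number $K=K(N,d)$ of moments that the data can resolve, and on $\kappa=\operatorname{arsinh}(\pi\lambda_0/4)$, where $\lambda_0$ is the entropic parameter. Over all populations, the minimax error is
\[
N^{-1/2}+e^{-\kappa K},
\]
up to constants and an arbitrarily small relative change in $\kappa$. The constants do not depend on the dimension. It follows that root-$N$ estimation becomes possible at a sharp depth $s_*\log N$, where $s_*\sim4/(\pi\lambda_0)^2$ for small $\lambda_0$. Our estimator keeps the two stages of TIMO, but fits its metacells by moment matching. We show that in dimension one, no choice of contiguous clusters with their centroids can do the same.

Statistical theory for entropic OT has mainly treated exact samples. It includes limit laws \citep{klatt,goldfeld}, dimension-free rates \citep{rs} and bounds for unbalanced plans \citep{andrade}. \citet{ponnoprat} study minimax estimation of transport--growth pairs, also from exact samples. \citet{rw} use entropic OT as a loss for deconvolution, whereas here it is the quantity to be estimated. The choice of sequencing depth was studied by \citet{znt} and by \citet{kim}. The latter bound the Wasserstein error of the noisy empirical distribution by a multiple of $M^{-1/(k+2)}$, for $M$ total reads and intrinsic dimension $k>4$. For the entropic trajectory, we show that the optimal error among designs of equal depth has order $(\log M/M)^{1/2}$ in every dimension.

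The closest techniques come from one-dimensional mixtures. Moment matching, Bernstein coefficients of Chebyshev polynomials and orthogonal-polynomial perturbations appear in work on binomial mixtures by \citet{tian}, \citet{vinayak} and \citet{lee}. Projecting estimated moments onto those of a measure follows \citet{wu}; see \citet{musco} for weighted Chebyshev moments. Bias that decays rapidly with the number of measurements is also known for average effects in panel models \citep{davezies,beyhum}. Our main new tool is an expansion of the transport density that achieves the best one-dimensional approximation exponent in every dimension (Lemma~\ref{lem:exp}). It uses the fact that the density needs high-degree approximation only along a bounded number of principal directions of the population.

Section~\ref{sec:data} describes the data and Section~\ref{sec:method} the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials that follow.

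\section{Single-cell read data}\label{sec:data}

Let $\Omega$ be the closed unit ball of $\R^D$. A linear embedding, such as a fixed set of principal components, gives each gene a loading vector, which we scale to lie in $\Omega$. A read selects a gene according to the cell's gene frequencies and returns its loading. Thus each cell has a hidden \emph{read distribution} $\nu$ on $\Omega$, and its \emph{state} is the mean of $\nu$. We allow any $\nu$, so the number of genes is unrestricted. Taking the loadings to be the standard basis gives the full expression profile.

At each time $t\in\{0,1\}$ we sample $N\ge2$ cells. Cell $(t,i)$ has read distribution $\nu_{ti}$ and state $x_{ti}$. We observe its reads $Z_{ti1},\dots,Z_{tid}$ and a coarse type $c_{ti}\in\{1,\dots,J\}$, where $J\ge2$ is fixed. Types only serve to define a transition matrix. A type may be empty or contain a continuum of states, and unannotated data correspond to giving all cells the same type.

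Write $P$ and $Q$ for the laws of (state, type) at times $0$ and $1$. Write $P_A$ for the sub-probability measure of states of type $A$, and similarly $Q_B$. Let $\bar P,\bar Q$ be the empirical laws of the true states and types of the sampled cells. These are not observed.

\section{Method}\label{sec:method}

\subsection{Optimal transport}

Fix $\lambda_0,\lambda_1>0$. The semi-relaxed plan minimizes
\begin{equation}\label{eq:ot}
\int\|x-y\|^2\dd\boldsymbol\pi+\lambda_0\KL(\boldsymbol\pi\,\|\,P\otimes Q)+\lambda_1\KL(\boldsymbol\pi_0\,\|\,P)
\quad\text{subject to }\boldsymbol\pi_1=Q,
\end{equation}
where $\boldsymbol\pi_0,\boldsymbol\pi_1$ are the marginals of $\boldsymbol\pi$. \citet{zhu} take entropy relative to counting measure. The two choices give the same plan when the source weights are equal, as they are for single cells. We use $P\otimes Q$ because it is defined for every population and is unaffected by splitting a metacell into identical copies.

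Put $\beta=2/\lambda_0$ and $\tau=\lambda_1/(\lambda_0+\lambda_1)$. The plan has density $p(x,y)=e^{u(x)+v(y)-\beta\|x-y\|^2/2}$ with respect to $P\otimes Q$, where for all $x,y\in\Omega$,
\begin{equation}\label{eq:sys}
u(x)=-\tau\log\int e^{v(y)-\beta\|x-y\|^2/2}\dd Q(y),\qquad
v(y)=-\log\int e^{u(x)-\beta\|x-y\|^2/2}\dd P(x).
\end{equation}
The growth rate and the type transition matrix are
\[
g(x)=\int p(x,y)\dd Q(y),\qquad \Gamma_{AB}=\iint p\dd P_A\dd Q_B .
\]
Our target is $\Theta=\Theta(P,Q)=(p,g,\Gamma)$, with norm $\|\Theta\|=\sup_{\Omega^2}|p|+\sup_\Omega|g|+\max_{A,B}|\Gamma_{AB}|$. The \emph{oracle estimator} is $\bar\Theta=\Theta(\bar P,\bar Q)$.

\subsection{Unbiased moments}

For $0\le\alpha\le1$ let $G(\alpha)=\frac12\{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\}$. This function is increasing and strictly convex, and $\alpha^2/2\le G(\alpha)\le\alpha^2$. Define
\begin{equation}\label{eq:K}
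K=\max\{k\in\{0,\dots,d\}: d\,G(k/d)\le\tfrac12\log N\},\qquad \kappa=\operatorname{arsinh}(\pi\lambda_0/4).
\end{equation}
Let $T_k(x)=\sum_jt_{kj}x^j$ be the Chebyshev polynomial of degree $k$. For $n\ge k$, set
\[
\widehat T_{k,n}(z_1,\dots,z_n)=\sum_{j=0}^kt_{kj}\binom nj^{-1}\sum_{i_1<\dots<i_j}z_{i_1}\cdots z_{i_j}.
\]
If the $z_i$ are independent with mean $x$, this is unbiased for $T_k(x)$.

For a subspace $V\subset\R^D$ with orthogonal projection $\Pi$, define the lifted state
\[
\tilde x=\tfrac12(x,\|x\|^2,\|\Pi x\|^2)\in\R^{D+2}.
\]
Two reads $Z,Z'$ of a cell give the unbiased estimate $\frac12(Z,\ip Z{Z'},\ip{\Pi Z}{\Pi Z'})$ of $\tilde x$. Both vectors have norm at most one. Given such estimates $Y_1,\dots,Y_{n'}$ from disjoint pairs of reads, let $U_l$ be the average of $Y_{j_1}\otimes\dots\otimes Y_{j_l}$ over distinct indices, with $U_0=1$. Then $U_l$ is unbiased for $\tilde x^{\otimes l}$. Tensors always carry the Hilbert--Schmidt norm.

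\subsection{Moment-matching metacells}\label{sec:est}

Fix $\delta\in(0,1)$ and put $\gamma=\delta/6$. If $d<3/\gamma$, use the empirical laws of the cells' mean reads and types in \eqref{eq:ot}. Otherwise set
\begin{gather*}
n'=\lceil\gamma d\rceil,\quad n=d-1-2n',\quad K'=\lfloor nK/d\rfloor,\quad L=\lceil\gamma K\rceil,\\
a=(1-2\gamma)\kappa,\quad b=\kappa/\gamma,\quad a_1=(1-\gamma)\kappa,\quad b_1=2b.
\end{gather*}
Let $\eta=\eta(\lambda_0,\lambda_1,\delta)$ be the constant given by Lemma~\ref{lem:exp} for $a_1,b_1$.

\emph{Step 1.} Using the first read of each cell, form $\Sigma=N^{-1}\sum_{t,i}Z_{ti1}Z_{ti1}^\top$. Let $V$ be spanned by its leading $\min(D,\lceil4/\eta\rceil)$ eigenvectors. Let $\sigma$ be the uniform probability measure on the unit sphere of $V$.

\emph{Step 2.} For a measure $R$ on $\Omega$, a unit vector $\theta\in V$, $0\le k\le K'$ and $0\le l\le L$, define
\[
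m_{kl}(R)(\theta)=\int T_k(\ip\theta x)\,\tilde x^{\otimes l}\dd R(x),\qquad
\|m\|_*^2=\sum_{k,l}e^{-2ak-2bl}\int\|m_{kl}(\theta)\|^2\dd\sigma(\theta).
\]
In each cell, apply $\widehat T_{k,n}$ to the projections of the next $n$ reads on $\theta$, and multiply by $U_l$ computed from the last $2n'$ reads. Sum over the time-$0$ cells of type $A$ and divide by $N$. Call the resulting array $\widehat m_A$.

\emph{Step 3.} Let $\widehat P_A$ minimize $\|m(R)-\widehat m_A\|_*$ over nonnegative measures $R$ on $\Omega$ whose mass is the observed proportion of type $A$. Construct $\widehat Q_B$ in the same way, and output $\widehat\Theta=\Theta(\widehat P,\widehat Q)$.

Step 3 is a least-squares projection onto a compact convex set, and it involves only moments of degree at most $3K$. By Carath\'eodory's theorem we may choose, measurably, a minimizer with at most $\binom{3K+D}{D}$ atoms. These atoms are the metacells. For fixed $D$ and $d=O(\log N)$, there are $O((\log N)^D)$ of them.

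\section{Theoretical Analysis}\label{sec:theory}

We work under two assumptions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Given all the pairs $(\nu_{ti},c_{ti})$, the reads are independent and $Z_{tij}\sim\nu_{ti}$, a distribution on $\Omega$.
\item\label{A2} The pairs $(\nu_{ti},c_{ti})$ are independent, and identically distributed within each time point.
\end{enumerate}
Assumption \ref{A1} allows types obtained from external markers or held-out reads. A \emph{population} is a choice of the two laws in \ref{A2}. Unless stated otherwise, the positive constants $c,C$ depend only on $\lambda_0,\lambda_1,J,\delta$. In particular they do not depend on $N$, $d$, $D$ or the population.

The first theorem bounds the error caused by sequencing alone.

\begin{theorem}\label{thm:oracle}
Under \ref{A1}, conditionally on any values of the pairs $(\nu_{ti},c_{ti})$,
\[
\E\|\widehat\Theta-\bar\Theta\|\le C\big\{(Nd)^{-1/2}+N^{-1}+e^{-(1-\delta)\kappa K}\big\}.
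\]
\end{theorem}

The exponent $\kappa K$ cannot be improved. Let $\mathcal R(N,d,D)=\inf\sup\E\|\widetilde\Theta-\Theta\|$, with the infimum over all estimators and the supremum over all populations.

\begin{theorem}\label{thm:minimax}
Under \ref{A1} and \ref{A2}, for every $\delta\in(0,1)$ and all $N\ge2$, $d\ge1$ and $D\ge1$,
\[
c\big\{N^{-1/2}+e^{-(1+\delta)\kappa K}\big\}\le\mathcal R(N,d,D)\le C\big\{N^{-1/2}+e^{-(1-\delta)\kappa K}\big\}.
\]
The estimator $\widehat\Theta$ attains the upper bound. The lower bound holds already for estimating either of the numbers $g(0)$ and $\Gamma_{11}$.
\end{theorem}

To locate the transition, define
\[
\alpha(s)=\max\{\alpha\in[0,1]:sG(\alpha)\le\tfrac12\},\quad
\alpha_*=\max\{\alpha\in(0,1]:G(\alpha)\le\kappa\alpha\},\quad
s_*=\frac1{2\kappa\alpha_*}.
\]
Thus $s_*=1/(2\kappa)$ when $\lambda_0\ge3/\pi$, and $s_*\sim4/(\pi\lambda_0)^2$ as $\lambda_0\to0$. The value of $\lambda_1$ plays no role.

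\begin{corollary}\label{cor}
Assume \ref{A1} and \ref{A2}. In (a)--(c), $N\to\infty$ and $D$ may vary arbitrarily with $N$.
\begin{enumerate}[label=(\alph*)]
\item If $d/\log N\to s\in(0,\infty)$, then $\mathcal R=N^{-\min\{1/2,\ \kappa s\alpha(s)\}+o(1)}$.
\item If $\liminf d/\log N>s_*$, then $\mathcal R\asymp N^{-1/2}$. For sufficiently small fixed $\delta$, $\E\|\widehat\Theta-\bar\Theta\|=o(N^{-1/2})$ uniformly over populations.
\item If $\limsup d/\log N<s_*$, there is $\epsilon>0$ such that $\mathcal R\ge N^{-1/2+\epsilon}$ for large $N$. Any interval for $g(0)$ with uniform coverage $1-q-o(1)$ has, under some population, length at least $N^{-1/2+\epsilon}$ with probability at least $1-2q-o(1)$.
\item With a budget of $M\to\infty$ reads per time point, $\min_{Nd\le M}\mathcal R(N,d,D)\asymp(\log M/M)^{1/2}$, uniformly in $D$.
\end{enumerate}
\end{corollary}

Above the threshold, inference requires only multinomial resampling of the metacell weights. Draw $N$ points from each of $\widehat P$ and $\widehat Q$, and let $\Theta^*$ be the value of $\Theta$ at the two resulting empirical laws.

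\begin{theorem}\label{thm:clt}
Fix $D$ and take $d,\delta$ as in Corollary~\ref{cor}(b). Assume \ref{A1} and \ref{A2}. The population may depend on $N$, provided that $(P,Q)$ converges weakly. Then $\sqrt N(\widehat\Theta-\Theta)$ and $\sqrt N(\bar\Theta-\Theta)$ converge in law to the same centered Gaussian element of $C(\Omega^2)\times C(\Omega)\times\R^{J\times J}$. The conditional law of $\sqrt N(\Theta^*-\widehat\Theta)$ given the data converges to this limit in probability, in the bounded-Lipschitz metric.
\end{theorem}

By compactness, every sequence of laws $(P,Q)$ has a weakly convergent subsequence. The bootstrap approximation is therefore uniform over populations.

We next return to finitely many states, as in \citet{zhu}. A bounded depth then replaces the oracle, with no separation between states and no knowledge of their number.

\begin{proposition}\label{prop:finite}
Assume \ref{A1} and \ref{A2}, and suppose that each type has at most $r$ states at each time. Omit Step 1, and run Steps 2 and 3 using only the moments $\tilde x^{\otimes l}$, with $\Pi=0$, $b=1$ and $n'=L=\lfloor d/2\rfloor$. If $d\ge4r-2$, then
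\[
\E\|\widehat\Theta-\bar\Theta\|\le C_r(Nd)^{-1/2},\qquad\E\|\widehat\Theta-\Theta\|\le C_rN^{-1/2},
\]
where $C_r$ depends only on $r,\lambda_0,\lambda_1,J$.
\end{proposition}

Thus the finite-state assumption has a real statistical effect: it lowers the required depth from order $\log N$ to a constant.

Finally, consider hard assignment when $D=1$. A \emph{contiguous centroid rule} sorts the time-$0$ cells by their mean read and cuts the list into consecutive blocks, in any data-dependent way. It places each block's proportion at its centroid. Examples are $k$-means with any number of clusters, and single-cell OT.

\begin{proposition}\label{prop:hard}
Let $D=1$ and $\epsilon>0$. There are $c_\epsilon=c(\epsilon,\lambda_0,\lambda_1)>0$ and an absolute constant $N_0$ with the following property. For all $d$ and $N\ge N_0$, there is a population with two states at time $0$ such that every contiguous centroid rule, combined with any probability measure as estimate of $Q$, produces a density $p'$ with
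\[
\Pr\big(\sup\nolimits_{\Omega^2}|p'-p|\ge c_\epsilon d^{-2-\epsilon}\big)\ge\tfrac12 .
\]
Hence such rules need $d\ge N^{1/4-o(1)}$ to attain the root-$N$ rate uniformly.
\end{proposition}

\section{Discussion}\label{sec:disc}

In the read model, the inferential guarantees of oracle metacell transport extend to arbitrary populations once the depth exceeds $s_*\log N$, and no method has them uniformly below that depth. The lower bound uses a one-dimensional population with three genes. The upper bound shows that adding genes or dimensions never worsens the exponent.

The results have limits. The embedding is fixed and linear in the gene frequencies, so log-normalization and learned batch correction are not covered. The regularization parameters are fixed, and the constants deteriorate quickly as $\lambda_0$ or $\delta$ decreases. The threshold is therefore an asymptotic, worst-case statement, and we have not tested the method on data. Step 3 is convex, but we do not claim that it can be solved in time polynomial in $D$. Lastly, $g$ is the growth rate defined by \eqref{eq:ot}. Whether it equals the biological growth rate is a separate modeling question.

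\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Stability of the transport problem}

The contraction used here is standard for unbalanced OT \citep{chizat}.

\begin{lemma}\label{lem:stab}
System \eqref{eq:sys} has a unique bounded solution, $\|u\|_\infty+\|v\|_\infty\le C(\lambda_0,\lambda_1)$, and $p\cdot(P\otimes Q)$ is the unique minimizer of \eqref{eq:ot}. For any other laws $P',Q'$,
\begin{align*}
\|\Theta(P',Q')-\Theta(P,Q)\|\le{}&C\sum_A\sup_y\Big|\int p(x,y)\dd(P'_A-P_A)(x)\Big|\\
&+C\sum_B\sup_x\Big|\int p(x,y)\dd(Q'_B-Q_B)(y)\Big|.
\end{align*}
\end{lemma}

\begin{proof}
The two maps in \eqref{eq:sys} are Lipschitz in the supremum norm, with constants $\tau<1$ and $1$. Hence there is a unique fixed point. It satisfies $\|u\|_\infty\le\tau(\|v\|_\infty+2\beta)$ and $\|v\|_\infty\le\|u\|_\infty+2\beta$, which gives the bound. In particular $p$ and $g$ are bounded above and away from zero.

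By \eqref{eq:sys}, $\int p(x,y)\dd P(x)=1$ and $g=e^{-u\lambda_0/\lambda_1}$. So $\boldsymbol\pi=p\cdot(P\otimes Q)$ is feasible, and $\|x-y\|^2+\lambda_0\log p+\lambda_1\log g=\lambda_0v(y)$. The objective at any feasible $\boldsymbol\pi'$ therefore equals $\lambda_0\KL(\boldsymbol\pi'\|\boldsymbol\pi)+\lambda_1\KL(\boldsymbol\pi'_0\|\boldsymbol\pi_0)+\lambda_0\int v\dd Q$. This proves optimality and uniqueness.

Let $\Delta$ be the sum of all the suprema in the statement. The solution $(u',v')$ for $(P',Q')$ satisfies
\[
e^{-(u'-u)(x)/\tau}=\int\frac{p(x,y)}{g(x)}e^{(v'-v)(y)}\dd Q'(y),\qquad
e^{-(v'-v)(y)}=\int p(x,y)e^{(u'-u)(x)}\dd P'(x).
\]
The integrals $\int(p/g)\dd Q'$ and $\int p\dd P'$ are bounded away from zero and lie within $C\Delta$ of one. Hence
\[
\|u'-u\|_\infty\le\tau\|v'-v\|_\infty+C\Delta,\qquad\|v'-v\|_\infty\le\|u'-u\|_\infty+C\Delta .
\]
Both differences are thus at most $C\Delta$, and so are those of $p$ and $g$. For $\Gamma_{AB}$, replace $p$, $P_A$ and $Q_B$ one at a time.
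\end{proof}

By \eqref{eq:sys}, every section $p(\cdot,y_0)$ or $p(y_0,\cdot)$ is a bounded multiple of a function
\begin{equation}\label{eq:phi}
\varphi(x)=e^{\beta\ip x{y_0}-\beta(1-\vartheta)\|x\|^2/2}F(x)^{-\vartheta},\qquad F(x)=\int e^{\beta\ip xy}w(y)\dd R(y).
\end{equation}
Here $(\vartheta,R)$ is $(\tau,Q)$ or $(1,P)$, and $C_0^{-1}\le w\le C_0$ with $C_0=C_0(\lambda_0,\lambda_1)$.

Also $p(x,y)=w_0(x)w_1(y)\sum_l\beta^l\ip{x^{\otimes l}}{y^{\otimes l}}/l!$, with $w_0,w_1$ between $C_0^{-1}$ and $C_0$. Under \ref{A2}, a variance computation gives $\E\|\int w_0(x)x^{\otimes l}\dd(\bar P_A-P_A)\|\le C_0N^{-1/2}$, and likewise at time $1$. Summing over $l$ and applying Lemma~\ref{lem:stab} yields
\begin{equation}\label{eq:samp}
\E\|\bar\Theta-\Theta\|\le CN^{-1/2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:oracle}}

We first bound the cost of estimating one Chebyshev moment. \citet{vinayak} give a coefficient bound with exponent of order $k^2/n$. We need the exact exponent.

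\begin{lemma}\label{lem:cheb}
For $0\le k\le n$ and $n\ge1$, we have $|\widehat T_{k,n}|\le(n+1)e^{nG(k/n)}$ on $[-1,1]^n$. For i.i.d.\ arguments in $[-1,1]$,
\[
\operatorname{Var}\widehat T_{k,n}\le Ck^6n^{-1}e^{2nG(k/n)} .
\]
\end{lemma}

\begin{proof}
The function is affine in each argument, so it suffices to bound it at the vertices. Let $f_j$ be its value when $j$ arguments are $-1$ and the rest are $1$. Unbiasedness for signs with mean $\cos\phi$ gives, at $(y,z)=(\cos\frac\phi2,\sin\frac\phi2)$,
\[
\sum_jf_j\binom njy^{2(n-j)}z^{2j}=\tfrac12\big\{(y+iz)^{n+k}(y-iz)^{n-k}+(y-iz)^{n+k}(y+iz)^{n-k}\big\}.
\]
Both sides are homogeneous of degree $2n$, so the identity holds on $\mathbb C^2$. On the torus $|y|^2=1-j/n$, $|z|^2=j/n$, we have $|y+iz|^2+|y-iz|^2=2$. The modulus of the right side is therefore at most
\[
(1+k/n)^{(n+k)/2}(1-k/n)^{(n-k)/2}=e^{nG(k/n)} .
\]
Cauchy's estimate gives $|f_j|\binom nj(1-j/n)^{n-j}(j/n)^j\le e^{nG(k/n)}$. The factor multiplying $|f_j|$ is the modal probability of a binomial law, so it is at least $1/(n+1)$.

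The variance is zero for $k=0$. For $k\ge1$ put $r=\min(n,k^2)$. Then $\widehat T_{k,n}$ is the U-statistic with kernel $\widehat T_{k,r}$. The variance of a U-statistic is at most $r/n$ times that of its kernel \citep{hoeffding}, so here it is at most $(r/n)(r+1)^2e^{2rG(k/r)}$. If $r=n$, this gives the claim. If $r=k^2$, use $rG(k/r)\le1$.
\end{proof}

The next lemma removes the dependence on dimension.

\begin{lemma}\label{lem:exp}
Let $0<a_1<\kappa$ and $b_1>0$. There is $\eta>0$, depending only on $a_1,b_1,\beta,C_0$, with the following property. Let $\varphi$ have the form \eqref{eq:phi}, with $y_0\in\Omega$, $0<\vartheta\le1$ and $R$ a probability measure on $\Omega$. Let $V\ne\{0\}$ be a subspace such that
\begin{equation}\label{eq:small}
\int\ip ey^2\dd R(y)\le\eta\quad\text{for all unit vectors }e\perp V.
\end{equation}
Then, for $x\in\Omega$,
\[
\varphi(x)=\sum_{k,l\ge0}\int\ip{h_{kl}(\theta)}{\tilde x^{\otimes l}}\,T_k(\ip\theta x)\dd\sigma(\theta),\qquad\|h_{kl}(\theta)\|\le C'e^{-a_1k-b_1l},
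\]
where $C'$ depends only on $a_1,b_1,\beta,C_0$ and $\dim V$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the space of power series $f(\xi)=\sum_l\ip{f_l}{\xi^{\otimes l}}$ in $\xi\in\R^{D+2}$, with symmetric complex coefficient tensors and finite norm $\|f\|_{\mathcal A}=\sum_le^{b_1l}\|f_l\|$. Pairings are extended bilinearly. Symmetrization does not increase the Hilbert--Schmidt norm, so $\mathcal A$ is a commutative Banach algebra. Evaluation at a point of the unit ball is a continuous homomorphism. Write $\xi=\frac12(X,S_1,S_2)$. The elements $S_1$, $S_2$ and $\ip yX$, for $y\in\Omega$, have norm at most $2e^{b_1}$.

\emph{A zero-free tube.} Since $\sinh\kappa=\pi/(2\beta)$, we can fix $h$ with $\sinh a_1<h<\pi/(2\beta)$. Consider $z=z_1+iz_2$ with $z_1,z_2\in V$ and $\|z_2\|<h$. On this tube,
\begin{equation}\label{eq:re}
\operatorname{Re}F(z)\ge C_0^{-1}\cos(\beta h)\,e^{-\beta\|z_1\|}.
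\end{equation}

\emph{The remaining directions.} Put $y^\perp=y-\Pi y$ and define
\[
E(z)=\int e^{\beta\ip zy}\big(e^{\beta\ip{y^\perp}X}-1\big)w(y)\dd R(y)\in\mathcal A .
\]
For $l\ge1$, condition \eqref{eq:small} and the Cauchy--Schwarz inequality give
\begin{align*}
\Big\|\int e^{\beta\ip zy}w(y)(y^\perp)^{\otimes l}\dd R(y)\Big\|^2
&\le C_0^2e^{2\beta\|z_1\|}\iint|\ip{y_1^\perp}{y_2^\perp}|\dd R(y_1)\dd R(y_2)\\
&\le C_0^2e^{2\beta\|z_1\|}\eta^{1/2}.
\end{align*}
Hence $\|E(z)\|_{\mathcal A}\le C_0\exp(2\beta e^{b_1})\,e^{\beta\|z_1\|}\eta^{1/4}$.

To control large $z_1$, introduce $W(z)=\exp(S_2-\ip zz)$. It satisfies $\|W(z)\|_{\mathcal A}\le\exp(2e^{b_1}+h^2-\|z_1\|^2)$. Together with \eqref{eq:re}, this gives
\[
\|W(z)E(z)/F(z)\|_{\mathcal A}\le C_1\eta^{1/4}
\]
throughout the tube, where $C_1$ depends on neither $D$ nor $V$. Choose $\eta=(2C_1)^{-4}$. The binomial series then defines a holomorphic $\mathcal A$-valued function
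\[
H(z)=W(z)\,e^{\beta\ip z{y_0}+\beta\ip{y_0^\perp}X-\beta(1-\vartheta)S_1/2}\,F(z)^{-\vartheta}\Big(1+\frac{W(z)E(z)}{F(z)}\Big)^{-\vartheta},
\]
with $\|H(z)\|_{\mathcal A}\le C'e^{2\beta\|z_1\|-\|z_1\|^2}$. At $z=\Pi x$ and $\xi=\tilde x$, we have $W=1$ and $F(\Pi x)+E=F(x)$. Therefore
\begin{equation}\label{eq:eval}
H(\Pi x)(\tilde x)=\varphi(x).
\end{equation}

\emph{Expansion along $V$.} By Fourier inversion on $V$,
\[
H(\Pi x)=\int_V\widehat H(\omega)e^{i\ip\omega x}\dd\omega .
\]
In the integral defining $\widehat H(\omega)$, shift the contour by $-ih'\omega/\|\omega\|$ and let $h'\uparrow h$. The Gaussian decay justifies the shift and gives $\|\widehat H(\omega)\|_{\mathcal A}\le C'e^{-h\|\omega\|}$.

For $\rho\ge0$ and $|y|\le1$, write $e^{i\rho y}=\sum_kj_k(\rho)T_k(y)$. Cauchy's estimate on the ellipse with foci $\pm1$ and semi-minor axis $\sinh a_1$ gives $|j_k(\rho)|\le2e^{-a_1k+\rho\sinh a_1}$. Substitute this expansion and integrate in polar coordinates $\omega=\rho\theta$. Since $\sinh a_1<h$, everything converges absolutely, and
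\[
H(\Pi x)=\sum_k\int H_k(\theta)T_k(\ip\theta x)\dd\sigma(\theta),\qquad\|H_k(\theta)\|_{\mathcal A}\le C'e^{-a_1k}.
\]
Take $h_{kl}(\theta)$ to be the real part of the degree-$l$ coefficient of $H_k(\theta)$, and use \eqref{eq:eval}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The loss is bounded and $K\le d$, so the case $d<3/\gamma$ is immediate. Otherwise $n\ge(1-3\gamma)d$. With $a_2=(1-3\gamma)\kappa$, we then have
\begin{equation}\label{eq:par}
nG(K'/n)\le\tfrac12\log N,\qquad a_2K'\ge(1-\delta)\kappa K-\kappa,\qquad b_1L\ge2\kappa K .
\end{equation}

\emph{The subspace.} We have $\E\Sigma\succeq\int xx^\top\dd(\bar P+\bar Q)$ and $\E\|\Sigma-\E\Sigma\|^2\le2/N$. Since $\operatorname{tr}\Sigma\le2$, the quadratic form of $\Sigma$ is at most $\eta/2$ on unit vectors orthogonal to $V$. Thus \eqref{eq:small} holds for both $\bar P$ and $\bar Q$, outside an event of probability at most $8/(N\eta^2)$. That event contributes at most $C/N$ to the risk.

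\emph{The moments.} Condition also on the first reads, which fixes $V$. Each cell's estimate is unbiased, because its two factors use disjoint reads. Its error is
\[
(\widehat T_{k,n}-T_k)U_l+T_k\cdot(U_l-\tilde x^{\otimes l}).
\]
Here $\|U_l\|\le1$ and $|T_k|\le1$. Hoeffding's variance bound, applied to each coordinate, gives $\E\|U_l-\tilde x^{\otimes l}\|^2\le l/n'$. Since $\bar P_A$ is feasible in Step 3, we have $\|m(\widehat P_A)-m(\bar P_A)\|_*\le2\|\widehat m_A-m(\bar P_A)\|_*$. Independence across cells and Lemma~\ref{lem:cheb} now give
\begin{align}
\E\|m(\widehat P_A)-m(\bar P_A)\|_*^2
&\le\frac C{Nd}\sum_{k\le K'}(k+1)^6e^{-2ak+2nG(k/n)}\notag\\
&\le\frac C{Nd}\max_{k\le K'}e^{-2a_2k+2nG(k/n)}
\le\frac C{Nd}\big(1+Ne^{-2a_2K'}\big).\label{eq:mom}
\end{align}
In the last step, the exponent is convex in $k$, so its maximum is at $0$ or $K'$.

\emph{The plan.} Suppose that \eqref{eq:small} holds for $\bar P$ and $\bar Q$. Let $\varphi$ be any section of the oracle density, and expand it by Lemma~\ref{lem:exp}. Apply Cauchy--Schwarz to the terms with $k\le K'$ and $l\le L$, using $a_1>a$ and $b_1>b$. Bound the other terms uniformly. This gives
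\[
\Big|\int\varphi\dd(\widehat P_A-\bar P_A)\Big|\le C\|m(\widehat P_A)-m(\bar P_A)\|_*+C\big(e^{-a_1K'}+e^{-b_1L}\big)
\]
simultaneously for all sections. The constant is free of $D$ because $\dim V\le\lceil4/\eta\rceil$. The same bound holds at time $1$. Lemma~\ref{lem:stab}, \eqref{eq:par} and \eqref{eq:mom} complete the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor}}

The upper bound follows from Theorem~\ref{thm:oracle} and \eqref{eq:samp}. For the lower bound we place all states and reads on one coordinate axis, identified with $[-1,1]$.

\emph{The populations.} At time $1$, all cells have type $1$, their states are $\pm1$ with equal probability, and their reads equal their states. At time $0$, the types $1$ and $2$ each have probability $1/2$. Type $1$ has state and reads $0$. Type $2$ has reads in $\{-1,1\}$ and state distribution $(1+\varepsilon T_k)\mu$. Here $\mu$ is the arcsine law, $k\ge2$ is even and $0\le\varepsilon\le1$. We compare this population with the one having $\varepsilon=0$.

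\emph{Separation of the targets.} Symmetry and uniqueness give $v(1)=v(-1)$. By \eqref{eq:sys}, $g$ is proportional to
\[
\psi(x)=\big(e^{-\beta x^2/2}\cosh\beta x\big)^{1-\tau}.
\]
Since $\int g\dd P=1$, we get $g(0)=1/\int\psi\dd P$, and $\Gamma_{11}=g(0)/2$. Both targets therefore differ between the two populations by at least $c\varepsilon|\psi_k|$, where $\psi_k=\int\psi T_k\dd\mu$.

The function $\psi$ is even, and is holomorphic off the rays $\pm i[\sinh\kappa,\infty)$. Hence $\psi((w+w^{-1})/2)$ is a function of $\zeta=w^2$ that is holomorphic off $(-\infty,-e^{2\kappa}]\cup[-e^{-2\kappa},0]$. Its Laurent coefficient of $\zeta^j$ on the unit circle is $\psi_{2j}$. The zeros of $\cosh$ are simple, so near $\zeta_0=-e^{2\kappa}$ this function equals $(1-\zeta/\zeta_0)^{1-\tau}$ times a nonvanishing holomorphic function. This is its only singularity on $|\zeta|=e^{2\kappa}$, and $1-\tau$ is not an integer. Darboux's theorem \citep[Chapter VI]{fs}, applied to the nonnegative powers of the Laurent series, gives $\psi_{2j}\sim c'j^{\tau-2}\zeta_0^{-j}$ with $c'\ne0$. Thus, for some even $k_0\ge2$,
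\begin{equation}\label{eq:coef}
|\psi_k|\ge ck^{\tau-2}e^{-\kappa k}\qquad\text{for all even }k\ge k_0 .
\end{equation}

\emph{Closeness of the data.} For a type-$2$ cell, the number $j$ of negative reads is sufficient. When $\varepsilon=0$, its probability mass function is
\[
q_j=4^{-d}\binom{2j}j\binom{2d-2j}{d-j}\ge\frac1{(2j+1)(2d-2j+1)}\ge(d+1)^{-2}.
\]
The perturbation changes $q_j$ by
\[
\Delta_j=\frac\varepsilon{2\pi}\binom dj\int_{-\pi}^\pi e^{ik\phi}\cos^{2(d-j)}(\phi/2)\sin^{2j}(\phi/2)\dd\phi .
\]
The integrand is entire and $2\pi$-periodic, so we may shift to $\operatorname{Im}\phi=y>0$. On that line, $|\cos(\phi/2)|^2+|\sin(\phi/2)|^2=\cosh y$. Hence
\[
\sum_j|\Delta_j|\le\varepsilon\inf_{y>0}e^{-ky}\cosh^dy=\varepsilon e^{-dG(k/d)},
\]
where we set $G=\infty$ on $(1,\infty)$. The $\chi^2$ divergence between the observations of one time-$0$ cell thus satisfies
\begin{equation}\label{eq:chi}
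\chi^2\le\varepsilon^2\min\big\{1,(d+1)^2e^{-2dG(k/d)}\big\}.
\end{equation}
The first bound in the minimum follows by data processing from the hidden states. By Pinsker's inequality, the total variation distance between the full samples is at most $(N\chi^2/2)^{1/2}$. Le Cam's two-point bound therefore gives risk at least $c\varepsilon|\psi_k|$ whenever $N\chi^2\le1/2$.

\emph{Choice of $k$ and $\varepsilon$.} Taking $k=k_0$ and $\varepsilon=(2N)^{-1/2}$ gives the lower bound $cN^{-1/2}$.

Since $G(\alpha)\le\alpha^2$, we have $K\ge\min\{d,(d\log N/2)^{1/2}\}-1$. So there is $C_2$ such that $d>C_2\log N$ implies $e^{-\kappa K}\le e^\kappa N^{-1/2}$. In that case the proof is complete.

For $d\le C_2\log N$, let $k$ be the smallest even integer that is at least $\max\{k_0,(1+\delta/2)(K+1)\}$. Convexity of $G$ and maximality of $K$ give $2dG(k/d)\ge(1+\delta/2)\log N$. By \eqref{eq:chi},
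\begin{equation}\label{eq:tv}
N\chi^2\le\varepsilon^2(C_2\log N+1)^2N^{-\delta/2}.
\end{equation}
A small constant $\varepsilon$ makes this at most $1/2$ for all $N\ge2$. By \eqref{eq:coef}, the separation is at least $ce^{-(1+\delta)\kappa K}$. This proves Theorem~\ref{thm:minimax}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
With $s=d/\log N$, we have $K=\lfloor s\alpha(s)\log N\rfloor$. The function $s\alpha(s)$ equals $s$ for $s\le1/(2\log2)$, and equals $\alpha(s)/\{2G(\alpha(s))\}$ afterwards. It is continuous and strictly increasing, and $\kappa s_*\alpha(s_*)=1/2$.

Part (a) follows from Theorem~\ref{thm:minimax} by letting $\delta\downarrow0$. Part (b) follows from Theorems~\ref{thm:oracle} and~\ref{thm:minimax} with $\delta$ small.

In (c), for small $\delta$ and $\epsilon$, the two populations above have targets at least $N^{-1/2+2\epsilon}$ apart when $N$ is large. Their total variation distance tends to zero by \eqref{eq:tv}. This gives the risk bound. It also shows that, under the unperturbed population, the interval contains both targets with probability at least $1-2q-o(1)$.

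For the upper bound in (d), take $d=\lceil2s_*\log M\rceil$ and $N=\lfloor M/d\rfloor$. For the lower bound, $d\le\log M/(8\kappa)$ implies $e^{-2\kappa K}\ge M^{-1/4}$, while larger $d$ gives $N^{-1/2}\ge c(\log M/M)^{1/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}

We use the implicit function theorem, as \citet{carlier} and \citet{goldfeld} do in the balanced case. Let $\mathcal H$ be a Sobolev space on $\Omega$ of integer order greater than $D/2$. It is a Banach algebra that embeds compactly in $C(\Omega)$. The exponential is a smooth map on $\mathcal H$, as is the logarithm on its positive elements. Regard $(P,Q)$ as an element of the Hilbert space $\mathcal M=(\mathcal H^*)^{2J}$. By the compact embedding, weak convergence of laws implies convergence in $\mathcal M$. Let $\boldsymbol\mu_\infty$ be the limit of $(P,Q)$.

Since the Gaussian kernel is smooth, \eqref{eq:sys} is a smooth equation on $\mathcal H^2\times\mathcal M$ near its solution at $\boldsymbol\mu_\infty$. Its derivative in $(u,v)$ is
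\[
(f_0,f_1)\mapsto(f_0+\tau\mathcal Qf_1,\ f_1+\mathcal Pf_0),
\]
where $\mathcal Qf=\int(p/g)f\dd Q$ and $\mathcal Pf=\int pf\dd P$ are Markov operators, evaluated at the limit. As $\tau<1$, a Neumann series inverts this derivative on $C(\Omega)^2$. Both operators map $C(\Omega)$ boundedly into $\mathcal H$, so the derivative is also invertible on $\mathcal H^2$.

The implicit function theorem and the uniqueness in Lemma~\ref{lem:stab} show that $\Theta$ extends to a continuously differentiable map near $\boldsymbol\mu_\infty$. With $\dot\Theta$ its derivative there,
\begin{equation}\label{eq:delta}
\Theta(\boldsymbol\mu')-\Theta(\boldsymbol\mu)=\dot\Theta(\boldsymbol\mu'-\boldsymbol\mu)+o(\|\boldsymbol\mu'-\boldsymbol\mu\|_{\mathcal M})\quad\text{as }\boldsymbol\mu,\boldsymbol\mu'\to\boldsymbol\mu_\infty .
\end{equation}

Let $\boldsymbol\mu_N\to\boldsymbol\mu_\infty$ be any sequence of pairs of laws, and let $\boldsymbol\mu_N'$ be their empirical versions from $N$ draws each. Then $\sqrt N(\boldsymbol\mu'_N-\boldsymbol\mu_N)$ converges in $\mathcal M$ to a centered Gaussian element $\mathbb G$ that depends only on $\boldsymbol\mu_\infty$. Indeed, the summands lie in a fixed compact set, so their second moments have uniformly small tails in an orthonormal basis. This gives tightness, and Lindeberg's theorem gives the finite-dimensional limits. By \eqref{eq:delta},
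\begin{equation}\label{eq:tri}
\sqrt N\{\Theta(\boldsymbol\mu'_N)-\Theta(\boldsymbol\mu_N)\}\Rightarrow\dot\Theta\,\mathbb G .
\end{equation}
Taking $\boldsymbol\mu_N=(P,Q)$ proves the limit for $\bar\Theta$, and Corollary~\ref{cor}(b) transfers it to $\widehat\Theta$.

Finally, $L\to\infty$ and the right side of \eqref{eq:mom} tends to zero. The terms with $k=0$ show that every fixed moment of $\widehat P_A-\bar P_A$ tends to zero in probability, and likewise at time $1$. Hence $(\widehat P,\widehat Q)\to\boldsymbol\mu_\infty$ weakly in probability. Every subsequence has a further subsequence along which this holds almost surely. Applying \eqref{eq:tri} conditionally on the data along it proves bootstrap consistency. \qed

\section{Proofs of Propositions~\ref{prop:finite} and~\ref{prop:hard}}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
As in \eqref{eq:mom}, $\E\|m(\widehat P_A)-m(\bar P_A)\|_*^2\le C/(Nd)$. Write a function \eqref{eq:phi} of the oracle problem as $\varphi(x)=\Phi(\tilde x)$, where
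\[
\Phi\big(\tfrac12(X,S_1,S_2)\big)=e^{\beta\ip X{y_0}-\beta(1-\vartheta)S_1/2}F(X)^{-\vartheta}.
\]
On the unit ball, $F$ is bounded below and its derivatives are bounded mixtures of tensors $y^{\otimes j}$. So the derivatives of $\Phi$ of order at most $2r$ have Hilbert--Schmidt norm at most $C_r$.

Let $x_1,\dots,x_r$ list the states of type $A$, with repetitions if needed. Let $\xi_1,\dots,\xi_{2r}$ list each $\tilde x_i$ twice. Newton's formula for Kergin interpolation \citep{micchelli} states that
\[
\Phi(\xi)=\sum_{j=0}^{2r-1}\Big\langle\Phi_j,\bigotimes_{i\le j}(\xi-\xi_i)\Big\rangle+\Big\langle\Phi_{2r}(\xi),\bigotimes_{i\le2r}(\xi-\xi_i)\Big\rangle .
\]
Here $j!\,\Phi_j$ is an average of the $j$th derivative of $\Phi$ over the convex hull of $\xi_1,\dots,\xi_{j+1}$, with $\xi_{2r+1}=\xi$. At $\xi=\tilde x$, the last term is at most $C_rf(x)$ in absolute value, where $f(x)=\prod_{i\le r}\|x-x_i\|^2$.

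Both the sum and $f$ are polynomials in $\tilde x$ of degree at most $2r-1\le L$, with coefficient norms at most $C_r$. Also $\int f\dd\bar P_A=0$, so $\int f\dd\widehat P_A=\int f\dd(\widehat P_A-\bar P_A)$. It follows that
\[
\Big|\int\varphi\dd(\widehat P_A-\bar P_A)\Big|\le C_r\|m(\widehat P_A)-m(\bar P_A)\|_* .
\]
The same holds at time $1$. Apply Lemma~\ref{lem:stab} and \eqref{eq:samp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Use one type, any $Q$, and $P=\frac12(\delta_{-\rho}+\delta_\rho)$ with reads $\pm1$. For any $\rho\le d^{-1/2}$, a cell's mean read is symmetric, has second moment at least $1/d$, and has fourth moment at most an absolute constant times $d^{-2}$. By the Paley--Zygmund inequality, it exceeds $c_1/\sqrt d$ with probability at least $2c_1$, for an absolute $c_1\in(0,1/4]$. Set $\rho=c_1^3/\sqrt d$.

By Chebyshev's inequality, the following event has probability at least $1/2$ for $N\ge N_0$: the average of the mean reads is at most $\rho/8$ in absolute value, and a fraction at least $c_1$ of them lies beyond each of $\pm c_1/\sqrt d$. Fix data in this event. Pick a cell uniformly at random, and let $S$ be its mean read, $Y$ its centroid and $I\in\{-1,1\}$ the sign of $Y$, with $I=1$ if $Y=0$.

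Suppose that $\E(|Y|-\rho)^2\le\rho^2/64$. Since $\E S=\E Y$ and $\E SI=\E|Y|$, we get $|\E I|\le1/4$ and $\operatorname{Cov}(S,I)<2\rho$. Both $S$ and $I$ are nondecreasing along the sorted list, and each sign has probability at least $3/8$. So the events $\{S\ge c_1/\sqrt d,\ I=1\}$ and $\{S\le-c_1/\sqrt d,\ I=-1\}$ each have probability at least $c_1$. For an independent copy $(S',I')$, the product $(S-S')(I-I')$ is nonnegative, and hence
\[
\operatorname{Cov}(S,I)=\tfrac12\E(S-S')(I-I')\ge4c_1^3/\sqrt d=4\rho .
\]
This is a contradiction. The centroid measure $P'$ therefore satisfies
\begin{equation}\label{eq:four}
\int(x^2-\rho^2)^2\dd(P'-P)\ge\rho^2\,\E(|Y|-\rho)^2\ge\rho^4/64 .
\end{equation}

Let $\Delta=\sup|p'-p|$, which is bounded by a constant. For every $y$, we have $\int p'\dd P'=1=\int p\dd P$. So the function $\Lambda(y)=\int e^{\beta xy}w_0(x)\dd(P'-P)(x)$ satisfies $|\Lambda|\le C\Delta$ on $[-1,1]$. Its derivative of any order $\ell>4$ is bounded by a constant $C_\ell$. The Landau--Kolmogorov interpolation inequality on an interval gives $|\Lambda^{(j)}(0)|\le C_\ell\Delta^{1-4/\ell}$ for $j\le4$. Therefore
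\[
\int(x^2-\rho^2)^2w_0\dd(P'-P)\le C_\ell\Delta^{1-4/\ell}.
\]
The integrand is nonnegative and vanishes on the support of $P$, and $w_0\ge C_0^{-1}$. Comparison with \eqref{eq:four} gives $\Delta^{1-4/\ell}\ge c_\ell d^{-2}$. Taking $\ell$ large proves the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Andrade et al.(2026)]{andrade} Andrade, F., Peyr\'e, G. and Poon, C. (2026). Sample complexity of unbalanced entropic OT. arXiv:2606.24987.
\bibitem[Baran et al.(2019)]{baran} Baran, Y. et al. (2019). MetaCell: analysis of single-cell RNA-seq data using K-nn graph partitions. \emph{Genome Biology} 20.
\bibitem[Beyhum et al.(2026)]{beyhum} Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem[Carlier and Laborde(2020)]{carlier} Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52.
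\bibitem[Chizat et al.(2018)]{chizat} Chizat, L., Peyr\'e, G., Schmitzer, B. and Vialard, F.-X. (2018). Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.} 87.
\bibitem[Davezies et al.(2021)]{davezies} Davezies, L., D'Haultf{\oe}uille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
\bibitem[Flajolet and Sedgewick(2009)]{fs} Flajolet, P. and Sedgewick, R. (2009). \emph{Analytic Combinatorics}. Cambridge University Press.
\bibitem[Goldfeld et al.(2024)]{goldfeld} Goldfeld, Z., Kato, K., Rioux, G. and Sadhu, R. (2024). Limit theorems for entropic optimal transport maps and Sinkhorn divergence. \emph{Electron. J. Stat.} 18.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.
\bibitem[Kim et al.(2024)]{kim} Kim, J., Kubal, S. and Schiebinger, G. (2024). Optimal sequencing depth for single-cell RNA-sequencing in Wasserstein space. arXiv:2409.14326.
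\bibitem[Klatt et al.(2020)]{klatt} Klatt, M., Tameling, C. and Munk, A. (2020). Empirical regularized optimal transport: statistical theory and applications. \emph{SIAM J. Math. Data Sci.} 2.
\bibitem[Klein et al.(2025)]{klein} Klein, D. et al. (2025). Mapping cells through time and space with moscot. \emph{Nature} 638.
\bibitem[Lee and Kennedy(2026)]{lee} Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
\bibitem[Micchelli(1980)]{micchelli} Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10.
\bibitem[Musco et al.(2024)]{musco} Musco, C., Musco, C., Rosenblatt, L. and Singh, A. V. (2024). Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.
\bibitem[Ponnoprat et al.(2026)]{ponnoprat} Ponnoprat, D., Isobe, N. and Imaizumi, M. (2026). Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705.
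\bibitem[Rigollet and Stromme(2025)]{rs} Rigollet, P. and Stromme, A. J. (2025). On the sample complexity of entropic optimal transport. \emph{Ann. Statist.} 53.
\bibitem[Rigollet and Weed(2018)]{rw} Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. arXiv:1809.05572.
\bibitem[Sarkar and Stephens(2021)]{sarkar} Sarkar, A. and Stephens, M. (2021). Separating measurement and expression models clarifies confusion in single-cell RNA sequencing analysis. \emph{Nature Genetics} 53.
\bibitem[Schiebinger et al.(2019)]{schiebinger} Schiebinger, G. et al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. \emph{Cell} 176.
\bibitem[Tian et al.(2017)]{tian} Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{NeurIPS}.
\bibitem[Vinayak et al.(2019)]{vinayak} Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{ICML}.
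\bibitem[Wu and Yang(2020)]{wu} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\bibitem[Zhang et al.(2020)]{znt} Zhang, M. J., Ntranos, V. and Tse, D. (2020). Determining sequencing depth in a single-cell RNA-seq experiment. \emph{Nature Communications} 11.
\bibitem[Zhu et al.(2025)]{zhu} Zhu, J., Zhang, K., Zhang, Z. and Kong, D. (2025). Modeling cell developmental trajectory using multinomial unbalanced optimal transport. arXiv:2501.03501.
\end{thebibliography}

\end{document}
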